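\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}

\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Proposition,sibling=theorem]{proposition}
\declaretheorem[name=Definition,style=definition,sibling=theorem]{definition}

\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ol}{\overline}

\title{A Short Proof of the Representation Theorem\\
for Removal-Based Attribution Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many explanation methods score the features of a model by removing them.
The representation theorem of Gevaert and Saeys identifies these
\textit{removal-based attribution methods} with linear indices of
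constant-shifted cooperative games built from additive decompositions.
We give a self-contained proof in full generality from one observation:
if $N^2=0$, then $I+N$ and $I-N$ are inverse to each other.
This gives both directions of the correspondence between removal operators
and decompositions at once, with no induction over subsets and no appeal to
inclusion-exclusion. The representation formula then holds term by term.
We also revisit the companion statement that a method is internally
consistent exactly when it is a sum of discrete derivatives.
We show that this statement is false as published, and give a short proof of
a necessary and sufficient condition for it to hold.
\end{abstract}

\section{Introduction}

A common way to explain a black box model is to hide some of its inputs and
record how its behaviour changes. Occlusion \citep{zeiler2014} and SHAP
\citep{lundberg2017} both work in this way, although only the second was
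designed with game theory in mind. \citet{gevaert2024} formalize such
techniques as \textit{removal-based attribution methods} (RBAMs).
Their main result, the \textit{RBAM representation theorem}, says that these
are precisely the linear indices of constant-shifted cooperative games
generated by additive decompositions of the model.

The original argument has four steps.
An induction shows that removal operators generate an additive decomposition.
A separate verification shows that every decomposition arises in this way.
The inclusion-exclusion principle, which is quoted, gives the components in
closed form. Finally, the sum that defines the method is rearranged into the
game-theoretic formula. In this work, we replace the first three steps by the
single identity
\begin{equation*}
  \prod_{i=1}^d (I+N_i)\,\prod_{i=1}^d (I-N_i)=I,
\end{equation*}
which holds for any commuting linear operators with $N_i^2=0$.
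The proof uses no outside result and adds no assumption.
The gain lies in these three steps. The fourth is a change of summation
index, in the original proof as well as in ours. We write it in one line, but
claim no new idea for it.

\citeauthor{gevaert2024} accompany the theorem with a characterization of
\textit{internally consistent} methods, which has a much longer proof.
This characterization cannot be proved as stated: we give a counterexample
with two features and marginal removal. By expanding one more product of
commuting operators, we determine exactly when it is valid.
The representation theorem itself is not affected.

Section~\ref{sec:related} discusses earlier work, and
Sections~\ref{sec:notation} to~\ref{sec:decomposition} collect the
definitions. The results and examples are in Section~\ref{sec:framework},
followed by conclusions in Section~\ref{sec:conclusions}.
The two proofs are in Appendix~\ref{sec:proofs}.

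\section{Related Work}
\label{sec:related}

\citet{covert2021} describe removal-based explanations through a choice of
behaviour, removal and summary, and relate them to cooperative games.
\citet{gevaert2024} specialize to linear summaries and add the link with
additive decompositions. The definitions in Sections~\ref{sec:rbam},
\ref{sec:decomposition} and~\ref{sec:representation} and the content of
Theorem~\ref{thm:representation} are taken from their paper.

The closest earlier result is due to \citet[Theorems 4 and 7]{bordt2023},
who establish the bijection between value functions and decompositions of a
fixed model. They treat the two directions as separate theorems, one for the
M\"obius transform and one for the zeta transform.
\citet{fumagalli2025} relate functional ANOVA components to explanation games
through M\"obius inversion \citep{rota1964}.
We instead factor both transforms into one step per feature.
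This factorization is classical: it underlies the algorithm of
\citet{yates1937} and the fast M\"obius transform \citep{kennes1992}.
What we add is the remark that every factor respects the restrictions on
which variables a component may use, so that nothing remains to be checked in
either direction.

The expression of a linear index as a sum of discrete derivatives goes back
to \citet{weber1988} for values and to \citet{grabisch1999} for interaction
indices. These results assume a dummy or null player axiom on all games,
whereas internal consistency concerns only the games that a model can
produce. To handle this difference, we use the \textit{nullification} of a
player, a known operation in game theory \citep[see][]{beal2016}.
We expand products of nullifications in the way that \citet{kuo2010} expand
products of commuting projections on a function space.

\section{Notation}
\label{sec:notation}

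We write $[d]=\{1,\dots,d\}$. The letters $S,T,L$ denote subsets of $[d]$,
$\ol{S}$ is the complement of $S$, and braces around singletons are dropped.
The identity operator is $I$.

Let $\X\subseteq\R^d$ be a product of non-empty intervals, and let $\F$ be a
linear space of functions $\X\to\R$. A function is \textit{independent of}
the variable $X_i$ if changing only its $i$-th argument never changes its
value. We set
\begin{equation*}
  \F_T:=\{f\in\F \mid f \text{ is independent of } X_i
  \text{ for all } i\notin T\}.
\end{equation*}
Each $\F_T$ is a linear subspace of $\F$, and $\F_S\subseteq\F_T$ whenever
$S\subseteq T$.

\section{Game Theory}

A \textit{cooperative game} is a set function $v:2^{[d]}\to\R$ with
$v(\emptyset)=0$. A linear \textit{interaction index} assigns to each $S$ a
fixed linear combination of the numbers $v(T)$. When only singletons $S$ are
scored, it is called a \textit{value}. For any real set function $u$, the
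\textit{discrete derivative} is
\begin{equation*}
  \Delta_S u(T):=\sum_{L\subseteq S}(-1)^{|L|}\,u\big((T\cup S)\setminus L\big),
  \qquad T\subseteq\ol{S}.
\end{equation*}
If $S\neq\emptyset$, adding a constant to $u$ does not change $\Delta_Su$.

The \textit{nullification} of player $i$ is the linear operator
$(R_iu)(T):=u(T\setminus i)$. Thus $i$ is a null player of $u$ exactly when
$R_iu=u$. The operators $R_i$ commute and satisfy $R_i^2=R_i$. We write
\begin{equation}
  \label{eq:D}
  R_L:=\prod_{i\in L}R_i,
  \qquad
  D_S:=\prod_{i\in S}(I-R_i)=\sum_{L\subseteq S}(-1)^{|L|}R_L .
\end{equation}
These operators are needed only for the study of internal consistency.

\section{Removal-based Attribution}
\label{sec:rbam}

An \textit{attribution method} is a map $m:\F\times2^{[d]}\to\F$.
The number $m(f,S)(\bx)$ is the score of the features $S$ for the model $f$
at the point $\bx$. A set of \textit{removal operators} is a family
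$\mathcal{P}=\{P_T:\F\to\F\mid T\subseteq[d]\}$ such that
\begin{equation*}
  P_\emptyset(f)=f \quad\text{and}\quad P_T(f)\in\F_{\ol{T}}
  \qquad\text{for all } f \text{ and } T.
\end{equation*}
A \textit{behaviour mapping} is any map $\Phi:\F\to\F$.
Neither $\Phi$ nor the $P_T$ need be linear.

\begin{definition}[Removal-Based Attribution Method]
The \textbf{RBAM} with removal operators $\mathcal{P}$, behaviour mapping
$\Phi$ and real aggregation coefficients $\alpha^S_T$ is
\begin{equation}
  \label{eq:rbam}
  m(f,S)(\bx)=\sum_{T\subseteq[d]}\alpha^S_T\,\Phi(P_T(f))(\bx).
\end{equation}
\end{definition}

For example, $m(f,S)=f-P_S(f)$ is an RBAM with $\Phi=I$.
It measures the change in output when the group $S$ is removed.
The next definition asks that a feature whose removal never matters receives
no credit, either alone or in a group.

\begin{definition}[Internal Consistency]
The variable $X_i$ is \textbf{locally independent} for $f$ at $\bx$ if
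$\Phi(P_{T\cup i}(f))(\bx)=\Phi(P_T(f))(\bx)$ for all $T$.
The RBAM $m$ is \textbf{internally consistent} if $m(f,S)(\bx)=0$ whenever
this happens for some $i\in S$.
\end{definition}

This combines what \citeauthor{gevaert2024} call feature-level and
interaction-level consistency.

\section{Additive Functional Decomposition}
\label{sec:decomposition}

An \textit{additive functional decomposition} is a family of maps
$G=\{g_S:\F\to\F\mid S\subseteq[d]\}$ such that
\begin{equation*}
  \sum_{T\subseteq[d]}g_T(f)=f \quad\text{and}\quad g_S(f)\in\F_S
  \qquad\text{for all } f \text{ and } S.
\end{equation*}
Removal operators suggest a candidate for such a family: keep the features in
$S$, and subtract what smaller groups already explain.

\begin{definition}[Canonical Additive Decomposition]
The \textbf{canonical additive decomposition} (CAD) of $\mathcal{P}$ is given
by the recursion
\begin{equation}
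  \label{eq:cad}
  g_S(f):=P_{\ol{S}}(f)-\sum_{T\subsetneq S}g_T(f).
\end{equation}
The \textbf{corresponding decomposition} of an RBAM is the CAD of its removal
operators.
\end{definition}

We do not assume that the CAD is an additive functional decomposition.
This is part of the theorem below.

\section{The Unifying Framework}
\label{sec:framework}

We first state the representation theorem and explain the idea of its proof.
We then turn to internal consistency, and close with examples.

\subsection{RBAM Representation Theorem}
\label{sec:representation}

\begin{definition}[Pointwise Cooperative Game]
The \textbf{pointwise cooperative game} of an additive functional
decomposition $G$ and a behaviour mapping $\Phi$ is
\begin{equation*}
  v^\Phi_G(f,\bx)(T):=\Phi\Big(\sum_{S\subseteq T}g_S(f)\Big)(\bx)
  -\Phi(g_\emptyset(f))(\bx).
\end{equation*}
\end{definition}

Part (ii) of the following statement is the theorem of
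\citet[Section 7.1]{gevaert2024} with its converse.
Part (i) contains the results of their Section 6.1 on which it is built.

\begin{restatable}[RBAM Representation Theorem]{theorem}{thmrepresentation}
\label{thm:representation}
The following statements hold.
\begin{enumerate}
\item[(i)] Taking the CAD is a bijection from the sets of removal operators
onto the additive functional decompositions. It is given explicitly by
\begin{equation*}
  g_S(f)=\sum_{T\subseteq S}(-1)^{|S|-|T|}P_{\ol{T}}(f).
\end{equation*}
\item[(ii)] An RBAM $m$ with coefficients $\alpha^S_T$, behaviour mapping
$\Phi$ and corresponding decomposition $G$ satisfies, for all $f$, $S$ and
$\bx$,
\begin{equation*}
  m(f,S)(\bx)=\sum_{T\subseteq[d]}\alpha^S_{\ol{T}}
  \Big[v^\Phi_G(f,\bx)(T)+\Phi(g_\emptyset(f))(\bx)\Big].
\end{equation*}
Conversely, for any coefficients, any $\Phi$ and any additive functional
decomposition $G$, this formula defines an RBAM with corresponding
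decomposition $G$.
\end{enumerate}
\end{restatable}

The idea is already visible for $d=1$. The components $(a,b)$ of a model
correspond to the reduced models $(a,a+b)$, where $a$ is constant.
Adding $a$ to the second entry is undone by subtracting it, and neither
operation introduces a forbidden variable. For general $d$, we perform this
step once for each feature.

\subsection{Internal Consistency}
\label{sec:consistency}

We say that an RBAM has \textit{marginal contribution (MC) form} if, for all
$f$, $\bx$ and $S\neq\emptyset$,
\begin{equation}
  \label{eq:mc}
  m(f,S)(\bx)=\sum_{T\subseteq\ol{S}}
  \alpha^S_{\ol{T\cup S}}\;\Delta_Sv^\Phi_G(f,\bx)(T).
\end{equation}
The constant shift is absent from this formula. We leave out $S=\emptyset$
because internal consistency does not constrain $m(f,\emptyset)$.
\citet[Section 7.2]{gevaert2024} state that internal consistency is
equivalent to \eqref{eq:mc}. In fact, this depends on which set functions the
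models in $\F$ can produce. Define
\begin{align*}
  u_{f,\bx}(T)&:=\Phi(P_{\ol{T}}(f))(\bx),\\
  \Lambda&:=\{u_{f,\bx}\mid f\in\F,\ \bx\in\X\},\\
  K_S&:=\operatorname{span}\{u\in\Lambda\mid R_iu=u
  \text{ for some } i\in S\}.
\end{align*}

\begin{restatable}{proposition}{propconsistency}
\label{prop:consistency}
Fix the removal operators and the behaviour mapping.
\begin{enumerate}
\item[(i)] An RBAM that has MC form is internally consistent.
\item[(ii)] The converse holds for every choice of aggregation coefficients
if and only if $u-D_Su\in K_S$ for all $u\in\Lambda$ and $S\neq\emptyset$.
\item[(iii)] The condition in (ii) holds if $R_i\Lambda\subseteq\Lambda$ for
all $i\in[d]$.
\end{enumerate}
\end{restatable}

Intuitively, the hypothesis in (iii) says that any player can be made null by
passing to another model or another point.

\subsection{Examples}

\subsubsection{Separable removal}

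Suppose that $P_S\circ P_T=P_{S\cup T}$ for all $S$ and $T$.
Such operators are called \textit{separable}. They include replacement by a
baseline and averaging over a product distribution. For any $\F$ and $\Phi$,
\begin{equation*}
  (R_iu_{f,\bx})(T)=\Phi(P_{\ol{T}\cup i}(f))(\bx)=u_{P_i(f),\bx}(T).
\end{equation*}
Hence $R_i\Lambda\subseteq\Lambda$, and internal consistency is equivalent to
MC form.

\subsubsection{Marginal and conditional removal with densities}

Let $\Phi=I$, let $\F$ consist of all bounded Borel functions, and for
$T\neq\emptyset$ let
\begin{equation*}
  P_T(f)(\bx)=\int f(\bz_T,\bx_{\ol{T}})\,
  q_T(\bz_T\mid\bx_{\ol{T}})\,d\bz_T,
\end{equation*}
where $q_T$ is Borel and is a probability density in $\bz_T$.
Fix $\bx$ and any real set function $w$, and put
$f(\bz):=w(\{j\mid z_j=x_j\})$.
Each resampled coordinate $z_j$ differs from $x_j$ almost surely, so
$u_{f,\bx}=w$. Thus $\Lambda$ contains every set function, and the
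equivalence holds again.

\subsubsection{A counterexample}

Let $\X=\R^2$, $\Phi=I$ and $\F=\{a+bx_1x_2\mid a,b\in\R\}$.
We use marginal removal,
$P_T(f)(\bx)=\mathbb{E}[f(X_T,\bx_{\ol{T}})]$, where $(X_1,X_2)$ equals
$(1,1)$ or $(-1,-1)$ with equal probability. For $f=a+bx_1x_2$, this gives
\begin{equation*}
  P_1(f)=P_2(f)=a,\qquad P_{\{1,2\}}(f)=a+b,
\end{equation*}
so these are removal operators on $\F$.
Consider the RBAM $m(f,S)=f-P_S(f)$.
If either variable is locally independent for $f$ at some point, then
$a+b=a$. In that case $f$ is constant and all its attributions vanish.
Therefore $m$ is internally consistent.

Now take $f=x_1x_2$ and $\bx=(1,-1)$. Then $u_{f,\bx}(T)=1-|T|$, and
\begin{equation*}
  m(f,\{1,2\})(\bx)=-2,
  \qquad
  \Delta_{\{1,2\}}v^\Phi_G(f,\bx)(\emptyset)=-1-0-0+1=0.
\end{equation*}
For $S=\{1,2\}$, this derivative is the only one in \eqref{eq:mc}.
The formula therefore fails, and no other choice of its coefficients can
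repair it.

The example also locates the gap in the published proof.
That proof extends a linear functional from the span of $\Lambda$ so that it
vanishes on $\ker(I-R_i)$ for every $i\in S$.
Such an extension need not exist. Here $1-|T|$ lies in
$\ker(I-R_1)+\ker(I-R_2)$, yet the functional already takes the value $-2$
on it.

\section{Conclusions \& Future Work}
\label{sec:conclusions}

Removal operators and additive decompositions describe the same object in two
coordinate systems, and the change of coordinates is a product of $d$
elementary invertible steps. The representation theorem is the definition of
an RBAM written in the second system, which is why it needs no assumptions on
the model class. The passage from internal consistency to marginal
contributions does need an assumption, and
Proposition~\ref{prop:consistency} identifies it exactly.
It would be useful to decide when this assumption holds for other removal
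operators used in practice, such as retraining.

\appendix
\section{Proofs of theorems and propositions}
\label{sec:proofs}

\thmrepresentation*

\begin{proof}
On the linear space of maps $h:2^{[d]}\to\F$, define
\begin{equation*}
  (N_ih)(T):=
  \begin{cases}
    h(T\setminus i) & \text{if } i\in T,\\
    0 & \text{otherwise.}
  \end{cases}
\end{equation*}
These linear operators commute and satisfy $N_i^2=0$.
Since $\F_{T\setminus i}\subseteq\F_T$, they preserve the subspace
$V:=\{h\mid h(T)\in\F_T\text{ for all }T\}$.
Hence the two operators $Z_\pm:=\prod_{i}(I\pm N_i)$ are inverse to each
other, and both preserve $V$. Multiplying out the products gives
\begin{equation*}
  (Z_\pm h)(T)=\sum_{L\subseteq T}(\pm1)^{|L|}\,h(T\setminus L).
\end{equation*}

(i) Write $p_f(T):=P_{\ol{T}}(f)$ and $\gamma_f(T):=g_T(f)$.
Choosing removal operators means choosing, for each $f$, an element
$p_f\in V$ with $p_f([d])=f$.
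Choosing a decomposition means choosing, for each $f$, an element
$\gamma_f\in V$ with $(Z_+\gamma_f)([d])=f$.
The recursion \eqref{eq:cad} reads $p_f=Z_+\gamma_f$.
As $Z_+$ is a bijection of $V$, it matches the two kinds of choices one to
one, and $\gamma_f=Z_-p_f$ is the explicit formula.

(ii) The expression in brackets equals
$\Phi((Z_+\gamma_f)(T))(\bx)=\Phi(P_{\ol{T}}(f))(\bx)$, so term $T$ of the
formula is term $\ol{T}$ of \eqref{eq:rbam}.
By (i), every decomposition is a CAD, so the same equality proves the
converse.
\end{proof}

\propconsistency*

\begin{proof}
Let $S\neq\emptyset$ and $\phi_S(u):=\sum_T\alpha^S_{\ol{T}}\,u(T)$, so that
$m(f,S)(\bx)=\phi_S(u_{f,\bx})$.
Local independence of $X_i$ means $R_iu_{f,\bx}=u_{f,\bx}$.
Hence $m$ is internally consistent exactly when each $\phi_S$ vanishes on
$K_S$.

By \eqref{eq:D}, $(D_Su)(T\cup S)=\Delta_Su(T)$ for $T\subseteq\ol{S}$.
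On a set that misses some $i\in S$, the factor $I-R_i$ makes $D_Su$ vanish.
As $u_{f,\bx}$ and $v^\Phi_G(f,\bx)$ differ by a constant, the right-hand
side of \eqref{eq:mc} is therefore $\phi_S(D_Su_{f,\bx})$.
Hence $m$ has MC form exactly when each $\phi_S$ vanishes on all $u-D_Su$
with $u\in\Lambda$.

(i) If $u\in\Lambda$ and $R_iu=u$ for some $i\in S$, then $D_Su=0$.
MC form then gives $\phi_S(u)=0$.

(ii) The condition is sufficient by the two descriptions above.
If $u-D_Su\notin K_S$ for some $u\in\Lambda$ and $S\neq\emptyset$, choose a
linear functional that vanishes on $K_S$ but not on $u-D_Su$.
Take it as $\phi_S$, and set the coefficients for all other subsets to zero.
The resulting RBAM is internally consistent and does not have MC form.

(iii) By \eqref{eq:D}, $u-D_Su$ is a linear combination of the set functions
$R_Lu$ with $\emptyset\neq L\subseteq S$.
Each of them lies in $\Lambda$ and is fixed by $R_i$ for $i\in L$, so each
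lies in $K_S$.
\end{proof}

\begin{thebibliography}{13}

\bibitem[B\'eal et~al.(2016)]{beal2016}
S.~B\'eal, S.~Ferri\`eres, E.~R\'emila, and P.~Solal.
Axiomatic characterizations under players nullification.
\emph{Mathematical Social Sciences}, 80:47--57, 2016.

\bibitem[Bordt and von Luxburg(2023)]{bordt2023}
S.~Bordt and U.~von Luxburg.
From Shapley values to generalized additive models and back.
In \emph{AISTATS}, PMLR 206:709--745, 2023. arXiv:2209.04012.

\bibitem[Covert et~al.(2021)]{covert2021}
I.~Covert, S.~Lundberg, and S.-I. Lee.
Explaining by removing: A unified framework for model explanation.
\emph{Journal of Machine Learning Research}, 22:1--90, 2021.

\bibitem[Fumagalli et~al.(2025)]{fumagalli2025}
F.~Fumagalli, M.~Muschalik, E.~H\"ullermeier, B.~Hammer, and J.~Herbinger.
Unifying feature-based explanations with functional ANOVA and cooperative
game theory. In \emph{AISTATS}, 2025. arXiv:2412.17152.

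\bibitem[Gevaert and Saeys(2024)]{gevaert2024}
A.~Gevaert and Y.~Saeys.
Unifying attribution-based explanations using functional decomposition.
arXiv:2412.13623, 2024.

\bibitem[Grabisch and Roubens(1999)]{grabisch1999}
M.~Grabisch and M.~Roubens.
An axiomatic approach to the concept of interaction among players in
cooperative games.
\emph{International Journal of Game Theory}, 28:547--565, 1999.

\bibitem[Kennes(1992)]{kennes1992}
R.~Kennes.
Computational aspects of the M\"obius transformation of graphs.
\emph{IEEE Transactions on Systems, Man, and Cybernetics}, 22:201--223, 1992.

\bibitem[Kuo et~al.(2010)]{kuo2010}
F.~Y. Kuo, I.~H. Sloan, G.~W. Wasilkowski, and H.~Wo\'zniakowski.
On decompositions of multivariate functions.
\emph{Mathematics of Computation}, 79:953--966, 2010.

\bibitem[Lundberg and Lee(2017)]{lundberg2017}
S.~Lundberg and S.-I. Lee.
A unified approach to interpreting model predictions.
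In \emph{Advances in Neural Information Processing Systems}, volume 30, 2017.

\bibitem[Rota(1964)]{rota1964}
G.-C. Rota.
On the foundations of combinatorial theory I. Theory of M\"obius functions.
\emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete},
2:340--368, 1964.

\bibitem[Weber(1988)]{weber1988}
R.~J. Weber.
Probabilistic values for games.
In \emph{The Shapley Value: Essays in Honor of Lloyd S. Shapley},
pages 101--119. Cambridge University Press, 1988.

\bibitem[Yates(1937)]{yates1937}
F.~Yates.
\emph{The Design and Analysis of Factorial Experiments}.
Imperial Bureau of Soil Science, 1937.

\bibitem[Zeiler and Fergus(2014)]{zeiler2014}
M.~D. Zeiler and R.~Fergus.
Visualizing and understanding convolutional networks.
In \emph{ECCV}, pages 818--833, 2014.

\end{thebibliography}

\end{document}
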